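\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf
A Short Regret Proof for Zeroth-Order Momentum \\ in Risk-Averse Online Convex Games
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit repeated convex games in which each agent minimizes the conditional value at risk (CVaR) of its cost using only sampled cost values. Wang, Shen, Bell, Nivison, Zavlanos, and Johansson gave a high-probability regret bound for a zeroth-order momentum method in this setting. Their proof treats the CVaR estimation error as a gradient bias and relies on two recursions. We give a proof that needs neither. The CVaR estimate, momentum included, is itself a convex function of the agent's current action, so the method is ordinary bandit gradient descent on that function. We recover the theorem with the same parameters and an explicit constant, and without its assumption on the distribution functions. The same argument gives a better rate after retuning.
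\end{abstract}

\section{Introduction}
An online convex game is played repeatedly by agents whose costs depend on one another's actions. When these costs are random and a rare large cost is damaging, a natural objective is the conditional value at risk (CVaR) \cite{ru}, the mean of a prescribed fraction of the worst outcomes. An agent that sees only cost samples must estimate both its CVaR and a direction in which to improve it. Its success is measured by its regret against the best fixed action.

Single-agent CVaR learning with bandit feedback is studied in \cite{cardoso}. For games, \cite{wang2022risk} feeds an empirical CVaR into the one-point gradient estimate of \cite{fkm}. Our subject is the method of Wang et al.\ \cite{momentum}, which mixes the empirical distributions of successive episodes with a momentum weight $\beta$ and uses residual feedback \cite{residual}. The main theorem of \cite{momentum} states that, over $T$ episodes with $\mathcal{O}(T^a)$ samples each, $0<a<1$, the regret is $\tilde{\mathcal{O}}(T^{1-a/4})$ with high probability.

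The proof in \cite{momentum}, like those in \cite{wang2022risk,nonstationary}, regards the gradient estimate as a biased gradient of the smoothed true CVaR. This divides the estimation error by the perturbation radius $\delta$. The obvious fact that momentum moves a distribution function by at most $\beta$ is then useless, since the theorem takes $\beta$ and $\delta$ of the same order. Accordingly, \cite{momentum} assumes that the distribution functions are Lipschitz in the actions and tracks their estimation error by a recursion. A second recursion, which couples all agents, bounds the gradient estimates. The two are combined through a regret decomposition adapted from \cite{wang2022risk}.

In this paper, we apply the gradient argument to the estimated CVaR instead. Once the past and the current noise samples are fixed, this estimate is a convex Lipschitz function of the action, in which the old samples are merely constants. It is compared with the true CVaR only in value, so the error is not divided by $\delta$ and the obvious bound $\beta$ suffices. This removes the first recursion and the assumption behind it. The second recursion is replaced by a bound that uses only the diameter of the action space.

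Two earlier ideas are used. First, \cite{levy} analyzes mini-batch gradients as unbiased gradients of the expected empirical CVaR. Closest to our setting, \cite[proof of Theorem 2]{distributed} uses convexity of the empirical CVaR with one-point estimates to prove convergence of iterates. That work has no momentum, and its error bound still divides the sampling error by $\delta$. Second, we handle the randomness of the best action in hindsight by a variant of the auxiliary (``ghost'') iterates of \cite{njls}. A different high-probability analysis of one-point gradient descent, for centered observation noise, appears in \cite{he}. The only results we use without proof are the smoothing identity of \cite{fkm} and two classical concentration inequalities.

Section~\ref{sec:problem} describes the game and the algorithm, and Section~\ref{sec:preliminary} collects standard facts. Section~\ref{sec:method} proves the regret bound. Section~\ref{sec:example} gives an example in which the removed assumption fails, and Section~\ref{sec:conclusion} closes with a summary.

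\section{Problem definition}\label{sec:problem}
There are $N$ agents. Agent $i$ acts in a compact convex set $\mathcal{X}_i\subset\mathbb{R}^{d_i}$ of diameter at most $D_x$. At the joint action $x=(x_i,x_{-i})\in\mathcal{X}=\prod_j\mathcal{X}_j$, it pays $J_i(x,\xi_i)$, where the noise $\xi_i$ has a fixed distribution. We keep the first two assumptions of \cite{momentum}.

\begin{assumption}\label{as:convex}
For all $i$, $x_{-i}$ and $\xi_i$, the map $J_i(\cdot,x_{-i},\xi_i)$ is convex and takes values in $[-U,U]$.
\end{assumption}
\begin{assumption}\label{as:lip}
For all $i$ and $\xi_i$, the map $J_i(\cdot,\xi_i)$ is $L_0$-Lipschitz on $\mathcal{X}$.
\end{assumption}

For $\alpha\in(0,1]$, the mean of the worst $\alpha$-fraction of a bounded random cost $Y$ is
\begin{align}\label{eq:cvar}
\CVaR_\alpha[Y]=\min_{\nu\in\mathbb{R}}\Big\{\nu+\frac1\alpha\E(Y-\nu)_+\Big\}.
\end{align}
We take this formula of \cite{ru} as the definition, since it also covers distributions with atoms, such as empirical ones. If $Y$ has cumulative distribution function (CDF) $F$, we also write $\CVaR_\alpha[F]$. Agent $i$ has objective $C_i(x)=\CVaR_{\alpha_i}[J_i(x,\xi_i)]$, and its regret for the played actions $\hat x_{i,t}$ is
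\begin{align*}
\mathrm{R}_{C_i}(T)=\max_{z\in\mathcal{X}_i}\sum_{t=1}^T\big(C_i(\hat x_{i,t},\hat x_{-i,t})-C_i(z,\hat x_{-i,t})\big).
\end{align*}

\begin{algorithm}[t]
\caption{The method of \cite{momentum}, as run by agent $i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eta,\delta>0$, $\beta\in[0,1)$, $a,b\in(0,1)$, $x_{i,1}\in\mathcal{X}_i^\delta$
\FOR{$t=1,\ldots,T$}
\STATE $n_t=\lceil bU^2(T-t+1)^a\rceil$
\STATE Draw $u_{i,t}$ uniformly from the unit sphere of $\mathbb{R}^{d_i}$
\STATE Play $\hat x_{i,t}=x_{i,t}+\delta u_{i,t}$ a total of $n_t$ times
\STATE Let $\hat F_{i,t}$ be the empirical CDF of the observed costs $J_i(\hat x_{i,t},\hat x_{-i,t},\xi_{i,t}^j)$, $j=1,\ldots,n_t$
\STATE $\bar F_{i,t}=\beta\bar F_{i,t-1}+(1-\beta)\hat F_{i,t}$, with $\bar F_{i,1}=\hat F_{i,1}$
\STATE $g_{i,t}=\frac{d_i}{\delta}\big(\CVaR_{\alpha_i}[\bar F_{i,t}]-\CVaR_{\alpha_i}[\bar F_{i,t-1}]\big)u_{i,t}$
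\STATE $x_{i,t+1}=\mathcal{P}_{\mathcal{X}_i^\delta}(x_{i,t}-\eta g_{i,t})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All agents run Algorithm~\ref{alg}. The random draws of each episode are independent of earlier episodes. Within an episode, the $N$ directions and the noise samples of any one agent are mutually independent. The first update requires a convention for $\bar F_{i,0}$, and our proof allows any.

In the algorithm, $\mathcal{P}$ is Euclidean projection and $\mathcal{X}_i^\delta=\{z:z+\delta\mathbb{B}\subseteq\mathcal{X}_i\}$, where $\mathbb{B}$ is the closed unit ball. This compact convex set must be nonempty for the algorithm to be defined, so $2\delta\le D_x$. As in \cite{momentum}, a constant $\Omega$ accounts for the projection: every point of $\mathcal{X}_i$ is within $\Omega\delta$ of $\mathcal{X}_i^\delta$. One can take $\Omega=D_x/\rho$, where $o+\rho\mathbb{B}$ is a largest ball in $\mathcal{X}_i$, because $z+\frac{\delta}{\rho}(o-z)\in\mathcal{X}_i^\delta$ for all $z\in\mathcal{X}_i$.

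\section{Preliminary Results}\label{sec:preliminary}
The three lemmas in this section are well known, and we include their short proofs. Versions of the first appear in \cite{ru,cardoso,wang2022risk}.

\begin{lemma}\label{lem:cvar}
(i) Let $Y(z)$ be a bounded random function on a convex set. If every realization of $Y$ is convex (respectively, $L_0$-Lipschitz), then so is $z\mapsto\CVaR_\alpha[Y(z)]$.

(ii) If $F,F'$ are CDFs of distributions on $[-U,U]$, then
\begin{align*}
|\CVaR_\alpha[F]-\CVaR_\alpha[F']|\le\frac{2U}{\alpha}\|F-F'\|_\infty .
\end{align*}
\end{lemma}
\begin{proof}
(i) For convex $Y$, the expression minimized in \eqref{eq:cvar} is jointly convex in $(z,\nu)$, so its minimum over $\nu$ is convex in $z$. If $Y(z)\le Y(z')+c$, then shifting $\nu$ by $c$ gives $\CVaR_\alpha[Y(z)]\le\CVaR_\alpha[Y(z')]+c$, which proves the Lipschitz claim.

(ii) The minimum in \eqref{eq:cvar} may be restricted to $\nu\in[-U,U]$, where $\E(Y-\nu)_+=\int_\nu^U(1-F(y))\,dy$.
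\end{proof}

The second lemma says that a one-point estimate acts, on average, as an approximate subgradient.

\begin{lemma}\label{lem:onepoint}
Let $h$ be convex and $L_0$-Lipschitz on $\mathcal{X}_i$, let $x,y\in\mathcal{X}_i^\delta$ and $c\in\mathbb{R}$, and let $g=\frac{d_i}{\delta}(h(x+\delta u)-c)u$ with $u$ uniform on the unit sphere. Then
\begin{align*}
\E\langle g,x-y\rangle\ge h(x)-h(y)-L_0\delta .
\end{align*}
\end{lemma}
\begin{proof}
Extend $h$ to the convex $L_0$-Lipschitz function $\min_{z\in\mathcal{X}_i}\{h(z)+L_0\|\cdot-z\|\}$ on $\mathbb{R}^{d_i}$. Let $h^\delta(z)$ be its average over $z+\delta\mathbb{B}$. Then $h^\delta$ is convex and $h\le h^\delta\le h+L_0\delta$. The smoothing identity of \cite{fkm}, an instance of the divergence theorem, states that $\nabla h^\delta(x)=\frac{d_i}{\delta}\E[h(x+\delta u)u]$. This equals $\E g$ because $\E u=0$. Hence $\E\langle g,x-y\rangle\ge h^\delta(x)-h^\delta(y)$.
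\end{proof}

The third is the deterministic bound of \cite{zinkevich} for online gradient descent.

\begin{lemma}\label{lem:ogd}
Let $K$ be a compact convex set of diameter at most $D$. Starting in $K$, take at most $T$ steps $w_{t+1}=\mathcal{P}_K(w_t-\eta v_t)$, where $v_t$ is a subgradient of a convex function $\psi_t$ at $w_t$ and $\|v_t\|\le V$. Then, for every $w\in K$,
\begin{align*}
\sum_t\big(\psi_t(w_t)-\psi_t(w)\big)\le\frac{D^2}{2\eta}+\frac{\eta V^2T}{2}.
\end{align*}
\end{lemma}
\begin{proof}
Since projection is nonexpansive, $2\eta\langle v_t,w_t-w\rangle\le\|w_t-w\|^2-\|w_{t+1}-w\|^2+\eta^2V^2$. Sum over $t$ and use $\psi_t(w_t)-\psi_t(w)\le\langle v_t,w_t-w\rangle$.
\end{proof}

We also use two concentration inequalities, valid for all $\lambda>0$.
\begin{itemize}
\item \emph{Dvoretzky--Kiefer--Wolfowitz (DKW)} \cite{massart}. If $\hat F$ is the empirical CDF of $n$ independent samples from $F$, then $\|\hat F-F\|_\infty>\sqrt{\lambda/(2n)}$ with probability at most $2e^{-\lambda}$.
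\item \emph{Azuma--Hoeffding} \cite[Lemma A.7]{cbl}. If $(\mathcal{F}_t)$ is a filtration, $Z_t$ is $\mathcal{F}_{t+1}$-measurable and $|Z_t|\le M$, then $\sum_{t\le T}(Z_t-\E[Z_t|\mathcal{F}_t])>M\sqrt{2T\lambda}$ with probability at most $e^{-\lambda}$.
\end{itemize}

\section{Regret of the momentum method}\label{sec:method}
Throughout this section, Assumptions~\ref{as:convex} and~\ref{as:lip} hold. We fix an agent $i$ and drop its index, so that $x_t$, $\hat x_t$, $u_t$, $g_t$, $\bar F_t$, $d$ and $\alpha$ refer to this agent alone.

For $z\in\mathcal{X}_i$, let $\hat F_t^z$ be the empirical CDF of the values $J_i(z,\hat x_{-i,t},\xi_{i,t}^j)$, $j=1,\ldots,n_t$. Define
\begin{align*}
\ell_t(z)&=C_i(z,\hat x_{-i,t}),\\
h_t(z)&=\CVaR_\alpha\big[\beta\bar F_{t-1}+(1-\beta)\hat F_t^z\big],
\end{align*}
with $h_1(z)=\CVaR_\alpha[\hat F_1^z]$. Thus $\ell_t(z)$ is the true loss, and $h_t(z)$ is the estimate that the agent would have computed had it played $z$. In particular,
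\begin{align}\label{eq:g}
g_t=\frac d\delta\big(h_t(x_t+\delta u_t)-h_{t-1}(\hat x_{t-1})\big)u_t,\quad t\ge2 .
\end{align}

The key observation is that $h_t$, like $\ell_t$, is convex and $L_0$-Lipschitz. Indeed, the mixture defining $h_t(z)$ is obtained by drawing from $\bar F_{t-1}$ with probability $\beta$, and otherwise taking $J_i(z,\hat x_{-i,t},\xi_{i,t}^j)$ with $j$ uniform. Every outcome is a convex $L_0$-Lipschitz function of $z$, constant in the first case, so Lemma~\ref{lem:cvar}(i) applies.

The best action in hindsight depends on the whole run, so we compare $x_t$ with an auxiliary point $y_t$ that depends only on earlier episodes. Set $y_1=y_2=x_1$ and
\begin{align}\label{eq:y}
y_{t+1}=\mathcal{P}_{\mathcal{X}_i^\delta}\big(y_t-\eta(s_t-g_t)\big),\quad t\ge2,
\end{align}
where $s_t$ is the least-norm subgradient of $\ell_t$ at $y_t$. Since $y_t$ is interior to $\mathcal{X}_i$, this subgradient exists and $\|s_t\|\le L_0$.

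Given $\gamma\in(0,1)$, put $\lambda=\ln(5T/\gamma)>1$ and
\begin{align*}
\varepsilon_t=\frac{2U}{\alpha}\Big(\beta+\sqrt{\frac{\lambda}{2n_t}}\Big),\quad
G=\frac{2d}{\delta}\big(\sqrt NL_0D_x+\varepsilon_T\big).
\end{align*}
Note that $\varepsilon_t\le\varepsilon_T$ and $L_0\le G$. Let $A_t$ be the event that
\begin{align*}
|h_k(z)-\ell_k(z)|\le\varepsilon_k\quad\text{for all }k\le t,\ z\in\{x_k,y_k\}.
\end{align*}
The next lemma takes the place of both recursions in \cite{momentum}.

\begin{lemma}\label{lem:event}
We have $\mathbb{P}(A_T)\ge1-4\gamma/5$. Moreover, $\|g_t\|\le G$ on $A_t$ for every $t\ge2$.
\end{lemma}
\begin{proof}
The triple $(x_k,y_k,\hat x_{-i,k})$ is independent of the agent's noise samples in episode $k$. So, for $z=x_k$ or $z=y_k$, DKW shows that $\hat F_k^z$ is within $\sqrt{\lambda/(2n_k)}$ of the CDF of $J_i(z,\hat x_{-i,k},\xi_i)$, except with probability $2e^{-\lambda}$. Mixing with $\bar F_{k-1}$ moves a CDF by at most $\beta$. Lemma~\ref{lem:cvar}(ii) and a union bound give $\mathbb{P}(A_T)\ge1-4Te^{-\lambda}=1-4\gamma/5$.

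On $A_t$, we have $|h_k(\hat x_k)-\ell_k(x_k)|\le L_0\delta+\varepsilon_T$ for $k=t-1,t$. The numbers $\ell_t(x_t)$ and $\ell_{t-1}(x_{t-1})$ are two values of the $L_0$-Lipschitz function $C_i$ on $\mathcal{X}$, so they differ by at most $\sqrt NL_0D_x$. Now \eqref{eq:g} and $2\delta\le D_x$ give $\|g_t\|\le G$.
\end{proof}

We can now bound the regret for arbitrary $\eta$, $\delta$ and $\beta$.

\begin{lemma}\label{lem:regret}
With probability at least $1-\gamma$,
\begin{align}\label{eq:regret}
\mathrm{R}_{C_i}(T)\le{}&L_0D_x+(2+\Omega)L_0\delta T+\frac{2\lambda D_x^2}{\eta}\nonumber\\
&+5\eta G^2T+2\sum_{t=1}^T\varepsilon_t .
\end{align}
\end{lemma}
\begin{proof}
For $t\ge2$, consider the convex function
\begin{align*}
\psi_t(x,y)=\ell_t(y)+\langle g_t,x-y\rangle .
\end{align*}
It satisfies $\psi_t(z,z)=\ell_t(z)$. At $(x_t,y_t)$ it has the subgradient $(g_t,s_t-g_t)$, whose squared norm is at most $5G^2$ on $A_T$. By Algorithm~\ref{alg} and \eqref{eq:y}, the pair $(x_t,y_t)$ performs projected descent along these subgradients in $\mathcal{X}_i^\delta\times\mathcal{X}_i^\delta$. Hence, on $A_T$, Lemma~\ref{lem:ogd} gives for all $z\in\mathcal{X}_i^\delta$ simultaneously
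\begin{align}\label{eq:first}
\sum_{t=2}^T\big(\psi_t(x_t,y_t)-\ell_t(z)\big)\le\frac{D_x^2}{\eta}+\frac52\eta G^2T .
\end{align}

It remains to sum
\begin{align*}
Z_t=\big(\ell_t(\hat x_t)-\psi_t(x_t,y_t)\big)\mathbf{1}_{A_t},\quad t\ge2.
\end{align*}
By Lemma~\ref{lem:event}, $|Z_t|\le(L_0+G)D_x\le2GD_x$. Let $\mathcal{F}_t$ be generated by all episodes before $t$, together with the other agents' directions and agent $i$'s noise samples in episode $t$. Let $\mathcal{F}_{T+1}$ be generated by the whole run. Then $Z_t$ is $\mathcal{F}_{t+1}$-measurable. Moreover, $\mathcal{F}_t$ determines $x_t$, $y_t$, $\ell_t$, $h_t$, $h_{t-1}(\hat x_{t-1})$ and $A_t$, while $u_t$ is independent of $\mathcal{F}_t$. We may therefore apply Lemma~\ref{lem:onepoint} to \eqref{eq:g} conditionally on $\mathcal{F}_t$. On $A_t$, this gives
\begin{align*}
\E[Z_t|\mathcal{F}_t]\le{}&\big(\ell_t(x_t)+L_0\delta-\ell_t(y_t)\big)\\
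&-\big(h_t(x_t)-h_t(y_t)-L_0\delta\big)\\
\le{}&2L_0\delta+2\varepsilon_t ,
\end{align*}
and outside $A_t$ the conditional expectation is zero. By Azuma--Hoeffding, except with probability $e^{-\lambda}\le\gamma/5$,
\begin{align}\label{eq:second}
\sum_{t=2}^TZ_t\le2L_0\delta T+2\sum_{t=1}^T\varepsilon_t+2GD_x\sqrt{2T\lambda}.
\end{align}
The last term is at most $\lambda D_x^2/\eta+2\eta G^2T$.

With probability at least $1-\gamma$, both $A_T$ and \eqref{eq:second} hold. Adding \eqref{eq:first} and \eqref{eq:second} then bounds $\sum_{t=2}^T(\ell_t(\hat x_t)-\ell_t(z))$ for every $z\in\mathcal{X}_i^\delta$. Allowing all $z\in\mathcal{X}_i$ adds at most $\Omega L_0\delta T$, and the first episode adds at most $L_0D_x$. Since $\lambda>1$, we obtain \eqref{eq:regret}.
\end{proof}

The main theorem follows by inserting the parameters of \cite{momentum}.

\begin{theorem}\label{thm}
Under Assumptions~\ref{as:convex} and~\ref{as:lip}, run Algorithm~\ref{alg} with
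\begin{align*}
\eta=\frac{D_x}{d_iL_0N}T^{-\frac{3a}{4}},\quad
\delta=\frac{D_x}{N^{1/6}}T^{-\frac a4},\quad
\beta=\frac{1}{U^2}T^{-\frac a4}.
\end{align*}
Let $\kappa=(2/U+\sqrt{2/b})/(L_0D_x)$ and $c_0=\Omega+25(1+\kappa)^2$. Then, with probability at least $1-\gamma$,
\begin{align}\label{eq:main}
\mathrm{R}_{C_i}(T)\le c_0\,\frac{D_xd_iL_0N}{\alpha_i^2}\ln\Big(\frac{5T}{\gamma}\Big)T^{1-\frac a4}.
\end{align}
In particular, for $T\ge(8N^{2/3})^{1/a}$ and $S(\alpha)=\sum_{j=1}^N\alpha_j^{-2}$,
\begin{align*}
\mathrm{R}_{C_i}(T)=\mathcal{O}\big(D_xd_iL_0NS(\alpha)\ln(T/\gamma)T^{1-\frac a4}\big).
\end{align*}
\end{theorem}
\begin{proof}
Write the right side of \eqref{eq:main} as $c_0B$. Each of $L_0D_x$, $L_0\delta T$ and $\lambda D_x^2/\eta$ is at most $B$, the last because $3a/4\le1-a/4$. The choices of $\beta$ and $n_t$ give
\begin{align*}
\varepsilon_t\le\kappa L_0D_x\frac{\sqrt\lambda}{\alpha}(T-t+1)^{-\frac a4}.
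\end{align*}
Since $\sum_{k=1}^Tk^{-a/4}\le\frac43T^{1-a/4}$, it follows that $2\sum_t\varepsilon_t\le3\kappa B$. Taking $t=T$ also shows that
\begin{align*}
G\le2(1+\kappa)\,dL_0N^{\frac23}\frac{\sqrt\lambda}{\alpha}T^{\frac a4},
\end{align*}
so $\eta G^2T\le4(1+\kappa)^2B$. The right side of \eqref{eq:regret} is thus at most $(5+\Omega+20(1+\kappa)^2+3\kappa)B\le c_0B$. For the last claim, use $\alpha_i^{-2}\le S(\alpha)$ and $\lambda\le2\ln(T/\gamma)$ for $T\ge5$.
\end{proof}

The last claim is Theorem 1 of \cite{momentum}, without its Assumption~3. The constant $c_0$ hides nothing new: the bound in \cite{momentum} also contains terms proportional to $\Omega$, $1/(bL_0D_x)$ and $1/U$ before they are absorbed into $\mathcal{O}(\cdot)$. In particular, $c_0$ does not grow with $U$. Inequality \eqref{eq:main} bounds the realized regret, and it holds for every horizon at which the algorithm is defined, that is, whenever $\beta<1$ and the sets $\mathcal{X}_j^\delta$ are nonempty.

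Because $\sum_t\varepsilon_t$ is not divided by $\delta$ in \eqref{eq:regret}, a smaller radius is affordable with the same sample sizes. Take $\eta$ proportional to $T^{-3/4}$, and $\delta$ and $\beta$ proportional to $T^{-1/4}$. Then $G=\mathcal{O}(\sqrt\lambda\,T^{1/4})$ and $\sum_t\varepsilon_t=\mathcal{O}(T^{3/4}+\sqrt\lambda\,T^{1-a/2})$, where the constants now depend on the game and the tuning. With probability at least $1-\gamma$, Lemma~\ref{lem:regret} yields
\begin{align*}
\mathrm{R}_{C_i}(T)=\mathcal{O}\big(\ln(5T/\gamma)\,(T^{\frac34}+T^{1-\frac a2})\big).
\end{align*}
Both exponents are smaller than $1-a/4$ for every $a\in(0,1)$.

\section{A Cournot Example}\label{sec:example}
Assumption 3 of \cite{momentum} requires $\|F_i^w-F_i^v\|_\infty\le C_0\|w-v\|$, where $F_i^x$ is the CDF of $J_i(x,\xi_i)$. Removing it enlarges the class of games covered. Take the two-agent Cournot costs simulated in \cite{momentum},
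\begin{align*}
J_i(x,\xi_i)=1-(2-x_1-x_2)x_i+0.2x_i+\xi_ix_i ,
\end{align*}
with $\xi_i$ uniform on $[0,1]$, and let $\mathcal{X}_i=[0,1]$. These costs are bounded, Lipschitz in $x$ and convex in $x_i$, so Theorem~\ref{thm} applies. However, $F_i^x$ has a unit jump when $x_i=0$ and is continuous when $x_i>0$. Two such CDFs are at distance at least $1/2$, however close the actions are, so no constant $C_0$ exists.

\section{Conclusion}\label{sec:conclusion}
We gave a short proof of the regret bound for the zeroth-order momentum method of \cite{momentum}. Convexity of the estimated CVaR lets sampling and momentum enter as errors in function values. The bound then follows from one gradient descent inequality and standard concentration, with no recursion for the distribution estimates or the gradient estimates. The proof requires no regularity of the cost distributions, and it shows that the retuned algorithm has regret $\tilde{\mathcal{O}}(T^{3/4}+T^{1-a/2})$.

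\end{document}
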